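# CROSS-VALIDATORY CHOICE OF THE WHOLE ψ-FUNCTION IN KERNEL *M*-ESTIMATION

Claude

*Autonomous unpublished manuscript*

Hall and Jones (1990) proved that least squares cross-validation chooses the bandwidth of a kernel $M$-estimate and the cutoff of Huber's $\psi$-function in an asymptotically optimal way, provided the cutoff is not too small and the errors have moments of all orders. We show that the same criterion remains optimal over an infinite-dimensional class of odd functions of bounded variation, which may jump or redescend. For a fixed class, almost sure optimality holds if and only if the errors have a finite moment of order $5/3$. Under any higher moment the class may grow with the sample size, and the cross-validated estimate can then attain the Fisher information bound.

*AMS subject classifications.* Primary 62G08; secondary 62G35, 62G20.

*Key words and phrases.* Adaptive estimation, cross-validation, heavy tails, local median, robust smoothing.

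## 1. Introduction and summary

A kernel $M$-estimate $\hat m(x)$ of a regression function $m$ is a zero in $\theta$ of

$$H(x,\theta)=(nh)^{-1}\sum_{j=1}^nK\{(x-x_j)/h\}\,\psi(Y_j-\theta).\tag{1.1}$$

Its asymptotic variance depends on $\psi$ through the same factor as in the location problem, and its asymptotic bias does not depend on $\psi$ [Härdle and Gasser (1984)]. One would like the data to choose both $h$ and $\psi$.

Hall and Jones (1990) did this for Huber's functions $\psi_c(u)=\max\{-1,\min(1,u/c)\}$. Their Theorem 3.1 implies that, when all moments of the errors $\varepsilon_i$ are finite, leave-one-out cross-validation over $h$ and $n^{-\eta'}\le c\le\infty$ asymptotically minimises average squared error. Here $\eta'>0$ is small, so the local median, $c=0$, is excluded. They mentioned a nonparametric choice of $\psi$ as a possible extension.

We improve their theorem in three ways.

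1. The one-parameter family is replaced by a ball of odd functions of bounded variation, with no continuity or monotonicity imposed. In particular $c=0$ can be included.
2. For a fixed ball, the moment assumption is reduced to $E|\varepsilon|^{5/3}<\infty$. Any higher moment lets the radius grow like a power of $n$.
3. The exponent $5/3$ is exact. If $E|\varepsilon|^{5/3}=\infty$, the ratio of achieved to smallest squared error is almost surely unbounded, even when only one $\psi$ is on offer.

Our condition on the kernel is stronger than theirs, although it covers the Epanechnikov kernel that they used. Like them, we assume symmetric errors.

Among later work, Leung (2005) obtained optimality in probability of a robustified criterion, for one fixed $\psi$ and $h$ of order $n^{-1/5}$. Zheng and Yang (1998) proved consistency of local medians tuned by a median criterion. Chichignoud and Lederer (2014) chose among Lipschitz $\psi$-functions by minimising an estimated variance, and bounded pointwise risk up to constants. Linton and Xiao (2007) and Young, Shah and Samworth (2026) matched the oracle local likelihood estimate by estimating the score function separately; the latter paper does not need symmetry. Feng, Kao, Xu and Samworth (2024) found and estimated the best monotone $\psi$ in the linear model. The efficiency bounds in Section 4 are therefore not new. What appears to be new is that ordinary cross-validation is valid uniformly over such a class, so that it finds these bounds together with the bandwidth, and the exact moment condition under which it is valid.

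The main difficulty is that the criterion must be analysed to order $(nh)^{-1}$, the size of the effect of deleting one observation. If $\psi$ jumps, $H$ cannot be differentiated in $\theta$, and the error of linearisation is much larger than this. However, $H$ can be differentiated in $x$. We show that deleting an observation has nearly the same effect as moving $x$ slightly, so that the effects telescope when averaged over $x$ (Lemma 6.1). This argument works for all $\psi$ at once.

Sections 2 and 3 state the results and Section 4 gives examples. Sections 5 and 6 contain the proofs.

## 2. Squared error properties

The following assumptions hold throughout. Let $Y_i=m(x_i)+\varepsilon_i$, where $x_1,\varepsilon_1,x_2,\varepsilon_2,\dots$ are independent, the $x_i$ have density $g$, and the $\varepsilon_i$ have a bounded even density $f$. On an open interval containing $[s,t]$, both $m$ and $g$ have two continuous derivatives and $g>0$. Bandwidths lie in $\mathscr H=[n^{-1+\eta},n^{-\eta}]$, where $0<\eta<1/5$. The kernel $K$ is an even probability density, vanishes outside $[-1,1]$, and is the indefinite integral of a right-continuous function $K'$ of bounded variation. Put

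$$b=\Big(\frac{m''}2+\frac{m'g'}g\Big)\int z^2K(z)\,dz,\qquad B_1=(t-s)\int K^2,\qquad B_2=\int_s^tb^2g,$$

and assume $B_2>0$.

A $\psi$-function is an odd function of finite total variation $\|\psi\|$ that takes the midpoint value at each jump. Write

$$\zeta(u)=E\psi(\varepsilon+u),\qquad \tau_1=\zeta'(0),\qquad \beta(\psi)=E\{\psi(\varepsilon)^2\}/\tau_1^2 .$$

For $\Lambda\ge1$, let $\Psi(\Lambda)$ consist of all $\psi$-functions for which $\zeta$ is continuously differentiable on $|u|\le1/\Lambda$, $\tau_1>0$, and

$$\|\psi\|\le\Lambda\tau_1,\qquad \beta(\psi)\ge1/\Lambda,\qquad |\zeta'(u)-\tau_1|\le\Lambda\tau_1|u|^{1/2}\quad(|u|\le1/\Lambda).\tag{2.1}$$

If $f$ has finite Fisher information, the first condition implies the other two, up to a constant factor in $\Lambda$; see Section 4. We take $\Lambda=\Lambda_n$ nondecreasing, and put $w=\Lambda_n^{-2}/\log n$.

Since $H$ may jump or have several zeros, we must specify the estimate. Call $\hat\theta\ge\theta_0$ a *first zero of $F$ from $\theta_0$* if $F\ge0$ on $(\theta_0,\hat\theta)$ and, for every $\delta>0$, $F\le0$ somewhere in $[\hat\theta,\hat\theta+\delta)$. For nondecreasing $\psi$, let $\hat m(x)$ be any first zero of $H(x,\cdot)$ from $-\infty$. This is the usual $M$-estimate. For other $\psi$, let $\hat m(x)$ be any first zero from $\tilde m(x)-w$, where $\tilde m$ is the estimate with $\psi=\arctan$ and $h=n^{-1/5}$. Almost surely these zeros exist for all large $n$.

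With $\sum'$ denoting summation over $i\le n$ such that $x_i\in[s,t]$, define

$$S(h,\psi)=n^{-1}\sum{}'\{\hat m(x_i)-m(x_i)\}^2,\qquad R(h,\psi)=B_1\beta(\psi)(nh)^{-1}+B_2h^4 .$$

**THEOREM 2.1.** *There is $\gamma=\gamma(\eta)>0$ such that, if $\Lambda_n=O(n^\gamma)$, then*

$$\sup_{h\in\mathscr H}\ \sup_{\psi\in\Psi(\Lambda_n)}|S(h,\psi)/R(h,\psi)-1|\to0\quad a.s.$$

No moment condition is needed here.

## 3. Cross-validation

Define $\hat m_i$ in the same way as $\hat m$, with the $i$th term omitted from (1.1). The two criteria of Hall and Jones are, up to terms free of $h$ and $\psi$,

$$\mathrm{CV}=n^{-1}\sum{}'\{Y_i-\hat m_i(x_i)\}^2,\qquad \mathrm{CV}^*=n^{-1}\sum{}'\{\hat m(x_i)^2-2\hat m_i(x_i)Y_i+Y_i^2\}.$$

Let $\Psi_n$ be any class, possibly depending on the data, that is almost surely a nonempty subset of $\Psi(\Lambda_n)$ for large $n$. Let $(\hat h,\hat\psi)$ minimise either criterion over $\mathscr H\times\Psi_n$ to within $1/n$.

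**THEOREM 3.1.** *Assume one of the following:*

(a) *$E|\varepsilon|^{5/3}<\infty$ and $\Lambda_n$ is constant;*

(b) *$E|\varepsilon|^p<\infty$ for some $p>5/3$, and $\Lambda_n=O(n^\gamma)$, where $\gamma=\gamma(\eta,p)>0$ is sufficiently small.*

*Then*

$$\sup_{h\in\mathscr H}\ \sup_{\psi\in\Psi(\Lambda_n)}\left|\frac{\mathrm{CV}(h,\psi)-n^{-1}\sum'\varepsilon_i^2}{S(h,\psi)}-1\right|\to0\quad a.s.,\tag{3.1}$$

*and the same holds for $\mathrm{CV}^*$. Consequently*

$$S(\hat h,\hat\psi)\Big/\inf_{h\in\mathscr H,\ \psi\in\Psi_n}S(h,\psi)\to1\quad a.s.\tag{3.2}$$

**THEOREM 3.2.** *If $E|\varepsilon|^{5/3}=\infty$ and $\Lambda_n$ is constant, then the ratio in (3.2) has upper limit $\infty$ almost surely.*

To see where $5/3$ comes from, note that $\hat m_i-m$ is of order $n^{-2/5}$ at the best bandwidth. One error $\varepsilon_i$ therefore perturbs comparisons between bandwidths by about $|\varepsilon_i|n^{-7/5}$. This is negligible beside $n^{-4/5}$ only if $|\varepsilon_i|=o(n^{3/5})$.

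## 4. Examples

Here and below, $C$ denotes a positive constant that may change from line to line.

*Huber's family.* Let $f$ be continuous and positive at zero. We have $\|\psi_c\|=2$ and $\zeta'(u)=P(|\varepsilon+u|\le c)/c$. Hence $\tau_1\ge1/\{C(1+c)\}$ and $|\zeta'(u)-\tau_1|\le C|u|/c$. Also $\beta(\psi_c)=E\min(\varepsilon^2,c^2)/P(|\varepsilon|\le c)^2\ge1/C$. Thus $\psi_c\in\Psi\{C(c+c^{-1})\}$.

If $f$ is also Hölder continuous with exponent $\frac12$ near zero, as the double exponential density is, then $\psi_c\in\Psi\{C(1+c)\}$ for all $c\ge0$, where $\psi_0=\operatorname{sgn}$. Then (3.2) holds:

- over $0\le c\le c_0$, for any fixed $c_0$, if and only if $E|\varepsilon|^{5/3}<\infty$;
- over $0\le c\le n^\gamma$ if $E|\varepsilon|^p<\infty$ for some $p>5/3$;
- over $0\le c\le\infty$ if $E|\varepsilon|^{\max(2,1/\gamma)}<\infty$, where $\gamma=\gamma(\eta,2)$.

In the last case $\max_{i\le n}|\varepsilon_i|=o(n^\gamma)$ almost surely, so eventually every $c\ge n^\gamma$ gives the Nadaraya–Watson estimate, which is the case $c=\infty$. Without the Hölder condition the last two statements hold with $c\ge n^{-\gamma}$. For our kernels this contains the optimality result of Hall and Jones.

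*Monotone functions.* In this example and the next, assume that $E|\varepsilon|^p<\infty$ for some $p>5/3$, and that $f$ is absolutely continuous with $\mathscr I=\int f'^2/f<\infty$. Take $\Lambda_n=\log n$. We have $\zeta'(u)=\int f(y-u)\,d\psi(y)$ and $\tau_1=-\int\psi f'$. By the Cauchy–Schwarz inequality, $f$ is Hölder continuous with exponent $\frac12$ and $\beta\ge1/\mathscr I$. So $0<\|\psi\|\le\Lambda\tau_1$ implies $\psi\in\Psi(C\Lambda)$.

Suppose $f>0$ on $[0,1]$, and let $\Psi_n$ consist of all nondecreasing $\psi$-functions with $0<\psi(\infty)\le(\log n)^{1/2}\psi(1)$. Since $\tau_1\ge\psi(1)/C$, Theorems 2.1 and 3.1 apply. Minimising $R$ over $h$ gives

$$n^{4/5}S(\hat h,\hat\psi)\to\tfrac54(4B_2)^{1/5}(B_1\beta_*)^{4/5}\quad\text{a.s.},\tag{4.1}$$

where $\beta_*$ is the infimum of $\beta$ over all nondecreasing $\psi$-functions. (The restriction $\psi(1)>0$ does not change the infimum, since a small multiple of $\operatorname{sgn}$ can be added.)

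*Arbitrary functions.* Let $2w\tilde f(u)$ be the proportion of the residuals $Y_i-\tilde m(x_i)$, $x_i\in[s,t]$, that lie within $w$ of $u$. Lemmas 5.1 and 5.2 give $\sup|\tilde f-f|=O\{(\log n)^{-3/2}\}$ almost surely. Take

$$\Psi_n=\Big\{\psi:\ 0<\|\psi\|\le(\log n)^{1/2}\int\tilde f\,d\psi\Big\}.$$

This class eventually lies in $\Psi(\log n)$, and eventually contains any given $\psi$ with $\tau_1>0$. Odd step functions approximate $-f'/f$ in $L^2(f)$. Hence (4.1) holds with $\beta_*=1/\mathscr I$, whether or not $f$ is log-concave.

We do not address computation. Theorem 3.1 applies equally to finite subfamilies of any size.

## 5. Proofs for Section 2

We first set out notation, then deduce Theorem 2.1 from Lemmas 5.1–5.4, and then prove the lemmas.

Rescale $\psi$ so that $\tau_1=1$, which does not change the estimates. Put

$$N=nh,\qquad\rho=N^{-1/2}+h^2,\qquad v=h+\rho,\qquad\alpha=v^{1/10},\qquad k=2\lceil v^{-1/4}\rceil .$$

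For large $n$,

$$N^{-1}\le\rho^2,\qquad \rho\le v\le2\rho^{1/2},\qquad hv\le2\rho,\qquad v\le3n^{-\eta/2},\qquad R\ge\rho^2/(C\Lambda).\tag{5.1}$$

The points $x,y$ range over a fixed compact neighbourhood of $[s,t]$ inside the interval of smoothness.

We write $X\lesssim X'$, or $X=\tilde O(X')$, if almost surely, for all large $n$, we have $|X|\le(\Lambda\log n)^CX'$ simultaneously for all $h$, $\psi$ and other free variables. The exponent $C$ is absolute. Only finitely many such bounds are used, so we can choose $\gamma$ to make every power of $\Lambda\log n$ that occurs $o(v^{-1/100})$. In particular $\tilde O(\rho^2v^{1/50})=o(R)$.

Cut the real line, symmetrically about zero, into $k$ open intervals $D$ of $f$-probability $1/k$, called *cells*. Almost surely no error falls on an endpoint. Let $M=EH$. For $\phi=K$ or $K'$, let $A_\phi(x,\theta)$ be the sum (1.1) with $\phi$ in place of $K$, minus its expectation. Define

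$$Z_\phi(x)=N^{-1}\sum_j\phi\{(x-x_j)/h\}\psi(\varepsilon_j),$$

$$b_h(x)=g(x)^{-1}\int K(z)g(x-hz)\{m(x-hz)-m(x)\}\,dz,\qquad L=b_h+Z_K/g,$$

$$\mu(x)=h\int K(z)(gm')(x-hz)\,dz,\qquad J=\mu+Z_{K'}.$$

Taylor expansion gives $h^{-2}b_h\to b$ uniformly, and $|\partial_xb_h|+|\partial_hb_h|\le Ch$. Finally, for $|a|\le N^{-1/2}$ put

$$G(x,a)=\inf\{\theta\ge m(x)-2w:\ H(x,\theta)+a\le0\},\qquad r(x)=G(x,0)-m(x)-L(x).\tag{5.2}$$

The function $G$ is nondecreasing in $a$. It is Lebesgue measurable in $x$, because its strict sublevel sets are projections of Borel sets.

**PROOF OF THEOREM 2.1.** By Lemma 5.3, both $\hat m(x_i)-m(x_i)$ and $\hat m_i(x_i)-m(x_i)$ equal $L(x_i)+\tilde O(\rho v^{1/2})$. Divide $[s,t]$ into $O(1/h)$ intervals of length at most $h$. On each of them, the supremum and the variation of $L^2$ are $\tilde O(\rho^2)$, by (5.8). Integration by parts and (5.3) give

$$n^{-1}\sum{}'L(x_i)^2=\int_s^tL^2g+\tilde O(\rho^2N^{-1/2}).$$

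Lemma 5.4 completes the proof. It shows also that $n^{-1}\sum'\{\hat m_i(x_i)-m(x_i)\}^2=\{1+o(1)\}R$ uniformly. □

**LEMMA 5.1.** *Let $P_n$ and $P$ be the empirical and true distributions of $(x_j,Y_j,\varepsilon_j)$. For all boxes $B\subset\mathbb R^3$, that is, products of three intervals,*

$$P_n(B)-P(B)\lesssim\{P(B)/n\}^{1/2}+1/n.\tag{5.3}$$

*Moreover,*

$$|A_\phi(x,\theta)|+|Z_\phi(x)|\lesssim N^{-1/2},\tag{5.4}$$

$$A_\phi(x,\theta)-A_\phi(x,\theta')\lesssim(|\theta-\theta'|/N)^{1/2}+1/N,\tag{5.5}$$

$$A_\phi(x,\theta)-Z_\phi(x)\lesssim\{(v+|\theta-m(x)|)/N\}^{1/2},\tag{5.6}$$

$$Z_\phi(x)-Z_\phi(y)\lesssim\{|x-y|/(hN)\}^{1/2}+1/N,\tag{5.7}$$

$$|L|+h|L'|\lesssim\rho.\tag{5.8}$$

**PROOF.** We use the relative Vapnik–Chervonenkis inequalities [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. For a class with shatter coefficients $s_n$, they state that with probability at least $1-2\delta$ every member $B$ satisfies

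$$|P_n(B)-P(B)|\le2\big[\max\{P_n(B),P(B)\}\,n^{-1}\log(4s_{2n}/\delta)\big]^{1/2}.$$

For boxes, $s_n\le(n+1)^6$. Taking $\delta=n^{-2}$ gives (5.3).

The function $\phi$ is a signed mixture, of bounded total weight, of indicators of subintervals of $[-1,1]$. Likewise $\psi$ is a signed mixture of indicators of half-lines, of total weight at most $\Lambda$. So each quantity in (5.4)–(5.7) is $h^{-1}$ times a mixture of terms $(P_n-P)(B)$, of total weight at most $C\Lambda$. In the four cases $P(B)$ is at most a constant multiple of

$$h,\qquad h|\theta-\theta'|,\qquad h\{h+|\theta-m(x)|\},\qquad|x-y|.$$

In the third case we have used

$$1(Y>\theta+a)-1(\varepsilon>a)=1(Y>\theta+a,\ \varepsilon\le a)-1(Y\le\theta+a,\ \varepsilon>a)$$

and its analogues for other half-lines. Now apply (5.3). Finally, (5.8) follows from (5.4), since $hZ_K'=Z_{K'}$ almost everywhere. □

**LEMMA 5.2.** *There is $\Delta=(\Lambda\log n)^C\rho$ such that the following hold almost surely for large $n$.*

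(i) *Let $|F-H(x,\cdot)|\le N^{-1/2}$. Let $\theta_0\in[m(x)-2w,\,m(x)-w/2]$, or let $F$ be nonincreasing and $\theta_0=-\infty$. Then $F$ has a first zero from $\theta_0$, and each such zero $\hat\theta$ satisfies $|\hat\theta-m(x)|\le\Delta$. This applies to $G(x,a)$, $\hat m(x)$ and $\hat m_i(x)$.*

(ii) *Suppose in addition that $|m(y)-m(x)|\le\Delta$, that $|a_\pm|\le N^{-1/2}$, and that $a_-<F(\theta)-H(y,\theta)<a_+$ whenever $|\theta-m(x)|\le2\Delta$. Then $G(y,a_-)\le\hat\theta\le G(y,a_+)$.*

**PROOF.** Write $\zeta(u)=u+q(u)$. Then $q$ is odd, and $|q'(u)|\le\Lambda|u|^{1/2}$ for $|u|\le1/\Lambda$. With $u=m(x-hz)-m(x)-d$,

$$M\{x,m(x)+d\}=\int K(z)g(x-hz)\zeta(u)\,dz=g(x)\{b_h(x)-d\}+Q(x,d),\tag{5.9}$$

where

$$Q(x,d)=\int K(z)\big[\{g(x)-g(x-hz)\}d+g(x-hz)q(u)\big]\,dz.$$

For $d=\tilde O(\rho)$ we have $u=-hzm'(x)+\tilde O(\rho)=\tilde O(v)$, and

$$Q\lesssim\rho v^{1/2},\qquad\partial_dQ\lesssim v^{1/2},\qquad h\,\partial_xQ\lesssim\rho v^{1/2}.\tag{5.10}$$

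For the first bound, replace $g(x-hz)q(u)$ by $g(x)q\{-hzm'(x)\}$. The error is $\tilde O(hv^{3/2}+\rho v^{1/2})$, and the new function is odd in $z$. For the other two, differentiate under the integral and use $|\partial_xu|\le Ch$ and (5.1).

For $|d|\le2w$ we have $|u|\le3w$, so $\zeta'(u)\ge\frac12$ and $\partial_\theta M\le-1/C$. Also $M\{x,m(x)\}\lesssim\rho$ and $H-M\lesssim\rho$. For a suitable $\Delta=o(w)$ it follows that $H\{x,m(x)+d\}$ exceeds $N^{-1/2}$ when $-2w\le d\le-\Delta$, and is below $-N^{-1/2}$ when $\Delta\le d\le2w$. This proves the assertion about $F$ in (i). Applied to $\arctan$, which lies in $\Psi(\Lambda)$ for a constant $\Lambda$, it gives $|\tilde m-m|\le n^{-1/3}\le w/2$. Since deleting an observation changes $H$ by $\tilde O(1/N)$, all the estimates are covered.

For (ii), there are points $\theta\ge\hat\theta$ arbitrarily near $\hat\theta$ at which $H(y,\theta)+a_-<F(\theta)\le0$. This gives the lower bound. The upper bound holds because $H(y,\theta)+a_+>F(\theta)\ge0$ for $m(y)-\Delta\le\theta<\hat\theta$, while $G(y,a_+)\ge m(y)-\Delta$. □

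The next lemma is a representation of the type introduced by Bahadur (1966), with a modulus of continuity for the remainder. Put $a_0=\{K(0)\Lambda+1\}/N$.

**LEMMA 5.3.** *For $|a|,|a'|\le N^{-1/2}$ and $\delta=|x-y|/h\le1$,*

$$g(x)\{G(x,a)-G(x,a')\}-(a-a')\lesssim v^{1/2}|a-a'|+(|a-a'|/N)^{1/2}+1/N,\tag{5.11}$$

$$r(x)\lesssim\rho v^{1/2},\qquad r(x)-r(y)\lesssim\rho(v\delta)^{1/2}+1/N,\tag{5.12}$$

$$|\hat m(x)-G(x,0)|+|\hat m_i(x)-G(x,0)|\lesssim1/N.\tag{5.13}$$

**PROOF.** By (5.9), $H\{x,m(x)+d\}=g(x)\{L(x)-d+W(x,d)\}$, where

$$g(x)W(x,d)=Q(x,d)+A_K\{x,m(x)+d\}-Z_K(x).$$

For fixed $\theta$ we have $h\,\partial_x(A_K-Z_K)=A_{K'}-Z_{K'}$. Hence (5.5), (5.6) and (5.10) give, for $|d|,|d'|\le\Delta$, both $W\lesssim\rho v^{1/2}$ and

$$W(x,d)-W(y,d')\lesssim\rho(v\delta)^{1/2}+v^{1/2}|d-d'|+(|d-d'|/N)^{1/2}+1/N.\tag{5.14}$$

The function $H(x,\cdot)+a$ takes both positive and nonpositive values arbitrarily near $G(x,a)$. By (5.5) and the continuity of $M$, its value at $G(x,a)$ is $\tilde O(1/N)$. Therefore $d=G(x,a)-m(x)$ satisfies

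$$d=L(x)+a/g(x)+W(x,d)+\tilde O(1/N).\tag{5.15}$$

This gives the first part of (5.12).

Subtract (5.15) for $a'$ from (5.15) for $a$. Then $X=|G(x,a)-G(x,a')|$ satisfies

$$X\lesssim|a-a'|+v^{1/2}X+(X/N)^{1/2}+1/N,$$

so $X\lesssim|a-a'|+1/N$. Substituting this in (5.14) proves (5.11).

Next take $a=0$ at $x$ and at $y$, and let $X=|r(x)-r(y)|$. By (5.8), $|d-d'|\le X+\tilde O(\rho\delta)$. Hence

$$X\lesssim\rho(v\delta)^{1/2}+v^{1/2}X+(X/N)^{1/2}+1/N,$$

which gives the rest of (5.12).

Finally, both estimates in (5.13) lie between $G(x,-a_0)$ and $G(x,a_0)$ by Lemma 5.2, so (5.11) applies. □

**LEMMA 5.4.** *Almost surely, uniformly in $h$ and $\psi$, $\int_s^tL^2g=\{1+o(1)\}R$. Also*

$$\operatorname{meas}\{x\in[s,t]:|J(x)|\le\alpha\rho\}\lesssim\alpha\rho N^{1/2}.\tag{5.16}$$

**PROOF.** Changing $h$ by at most $n^{-3}$ changes $L$ and $J$ by $\tilde O(1/N)$, as in the proof of (5.7). It changes $\alpha,\rho,N,R$ by factors $1+o(1)$. We may therefore restrict $h$ to a grid of at most $n^3$ points, provided we prove (5.16) with threshold $2\alpha\rho$.

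On each positive cell, let $\psi^*$ be one of the values of $\psi$ there, rounded to a multiple of $1/k$. Extend $\psi^*$ to be odd. The function $\psi-\psi^*$ is a signed mixture of indicators of subintervals of cells, of total weight at most $C\Lambda$. Define $L^*,J^*$ using $\psi^*$ in $Z_\phi$. Applying (5.3) to boxes of probability at most $Ch/k$ gives

$$|L-L^*|+|J-J^*|\lesssim\rho v^{1/8}.$$

Also $E(\psi-\psi^*)^2(\varepsilon)\lesssim1/k$, so $E\psi^*(\varepsilon)^2=\beta+\tilde O(v^{1/8})\ge1/(2\Lambda)$. For each $h$, the possible $\psi^*$ form a nonrandom set with at most $\exp(Cv^{-1/4}\log n)$ members.

Consider

$$\Xi_1=\int_s^t\Big(4-\frac{|J^*|}{\alpha\rho}\Big)_+dx,\qquad \Xi_2=\int_s^t\min\{(L^*/\rho)^2,\alpha^{-2}\}\,g\,dx .$$

Replacing one observation changes $L^*$ and $J^*$ by at most $C\Lambda/N$, on a set of measure at most $4h$. It therefore changes each $\Xi_l$ by at most $\kappa=C\Lambda/(n\alpha\rho)$. The bounded differences inequality [McDiarmid (1989)] and $n\rho^2\ge1/v$ give

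$$P(|\Xi_l-E\Xi_l|>\alpha)\le2\exp\{-2\alpha^2/(n\kappa^2)\}\le2\exp\{-v^{-3/5}/(C\Lambda^2)\}.$$

This is summable over $\psi^*$, the grid and $n$. Hence $\Xi_l-E\Xi_l\lesssim\alpha$.

The variable $J^*(x)$ is a constant plus a sum of independent centred terms bounded by $C\Lambda/N$, with total variance at least $1/(C\Lambda N)$. By the Berry–Esseen theorem,

$$E\Xi_1\lesssim\alpha\rho N^{1/2}+N^{-1/2}\lesssim\alpha\rho N^{1/2}.$$

The integrand of $\Xi_1$ is at least 1 wherever $|J|\le2\alpha\rho$. This proves (5.16).

Since $L^*\lesssim\rho$, the truncation in $\Xi_2$ is eventually inactive. Since $EL^{*4}\lesssim\rho^4$, it changes $E\Xi_2$ by only $\tilde O(\alpha^2)$. Therefore

$$\int_s^tL^2g=\int_s^tb_h^2g+\frac{E\psi^*(\varepsilon)^2}N\int_s^t\!\!\int K(z)^2\frac{g(x-hz)}{g(x)}\,dz\,dx+\tilde O(\alpha\rho^2)=\{1+o(1)\}R.\qquad\square$$

## 6. Proofs for Section 3

We again give the main arguments before the lemmas. Put $\omega_i=\operatorname{sgn}\varepsilon_i$ and let $\mathscr G$ be the $\sigma$-field generated by all the $|\varepsilon_i|$. Bisect $[s,t]$ repeatedly until the pieces first have length at most $v^{-1/2}/n$. Call the final pieces *short intervals*, and let $\bar x$ be the left endpoint of the one containing $x$. Define

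$$d_i=\hat m_i(x_i)-m(x_i),\qquad L_i=L(x_i)-\frac{K(0)\psi(\varepsilon_i)}{Ng(x_i)},\qquad e_i=\hat m_i(x_i)-G(\bar x_i,0)+\frac{K(0)\psi(\varepsilon_i)}{Ng(x_i)}.$$

Then

$$\mathrm{CV}-n^{-1}\sum{}'\varepsilon_i^2=n^{-1}\sum{}'d_i^2-2n^{-1}\sum{}'\varepsilon_iL_i-2n^{-1}\sum{}'\varepsilon_i(d_i-L_i).\tag{6.1}$$

**PROOF OF THEOREM 3.1.** The first term on the right of (6.1) is $\{1+o(1)\}R$, by the proof of Theorem 2.1. The third is $o(R)$, by Lemma 6.3 with $u=\infty$ and the strong law.

For the second term, let $\nu$ run through the powers of 2 and put $\xi_i=\varepsilon_i1(|\varepsilon_i|\le\nu^{3/5})$. Since $E|\varepsilon|^{5/3}<\infty$, almost surely $\xi_i=\varepsilon_i$ for all $i\le\nu$ once $\nu$ is large. Apply Lemma 6.4 and sum over dyadic $h_0$. This gives

$$E\sup_{\nu/2<n\le\nu}\ \sup_{h,\psi}\Big|\frac{\Lambda_n}{n\rho^2}\sum{}'\xi_iL_i\Big|^2\le C\Lambda_\nu^4\,\frac{E\xi_1^2}\nu\sum_{h_0}\min(\nu h_0,h_0^{-4})\le C\Lambda_\nu^4\,\nu^{-1/5}E\xi_1^2 .$$

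In case (a) the right side is summable, because $\sum_\nu\nu^{-1/5}\varepsilon^21(|\varepsilon|\le\nu^{3/5})\le C|\varepsilon|^{5/3}$. In case (b) we may take $p\le2$. The right side is then $O(\nu^{4\gamma+1-3p/5})$, which is summable for small $\gamma$. By (5.1), the second term is almost surely $o(R)$, uniformly. With Theorem 2.1 this proves (3.1).

By Lemma 5.2 and (5.13),

$$\mathrm{CV}^*-\mathrm{CV}=\frac2n\sum{}'m(x_i)\Big[\hat m(x_i)-G(\bar x_i,0)-e_i+\frac{K(0)\psi(\varepsilon_i)}{Ng(x_i)}\Big]+\tilde O(\rho/N).$$

On $[s,t]$, the functions $m$ and $m/g$ are signed mixtures of indicators of intervals, of bounded weight. Apply (5.3) to the last term in brackets and Lemma 6.2 to the others. Without any moment condition, we obtain

$$\mathrm{CV}^*-\mathrm{CV}\lesssim\alpha^{1/2}\rho^2.\tag{6.2}$$

So (3.1) holds for $\mathrm{CV}^*$ too. Since $1/n=o(\inf R)$, (3.2) follows. □

**PROOF OF THEOREM 3.2.** Put $T_n=(\sum_{i<n}|\varepsilon_i|^{5/3})^{3/5}$. Then $n^{-3/5}T_n\to\infty$ almost surely, and $\sum_{i<n}\varepsilon_i^2\le T_n^2$. Fix an integer $A>1$. Since $B_2>0$, there is $b_0>0$ such that the event

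$$x_n\in[s,t],\qquad\omega_nb(x_n)\ge b_0\tag{6.3}$$

has probability $\pi_0>0$. This event is independent of $\mathscr G$.

Apply Lemma 6.4 with $\nu=n$ and $c_i=1(i=n)$, and sum over dyadic bandwidths. There is a constant $M_0$ such that, with probability at least $1-\pi_0/4$ given $\mathscr G$,

$$|L_n-b_h(x_n)|\,1(x_n\in[s,t])\le M_0n^{-2/5}\tag{6.4}$$

for all $\|\psi\|\le\Lambda$ and all $h\in\mathscr H$ with $h\ge n^{-1/5}/A$. Define $A_1>A$ by $(A_1^2-A^2)b_0=2M_0+2$, and put $h_1=A_1n^{-1/5}$. The same lemma, with $c_i=|\varepsilon_i|1(i<n)$, supplies $M_1$ such that, with conditional probability at least $1-\pi_0/4$,

$$\Big|\sum_{i<n}{}'\varepsilon_iL_i\Big|\le M_1n^{-2/5}T_n\tag{6.5}$$

for all $\|\psi\|\le\Lambda$ and $n^{-1/5}/A\le h\le h_1$.

Let $\mathscr F_n=\{|\varepsilon_n|>(2M_1+1)T_n\}$, which belongs to $\mathscr G$. Let $\mathscr E_n$ be the intersection of $\mathscr F_n$ with (6.3)–(6.5). For large $n$ we have $P(\mathscr E_n\mid\mathscr G)\ge\pi_0/2$ on $\mathscr F_n$. By Lemma 6.5 and the conditional Fatou lemma, $\mathscr E_n$ occurs infinitely often with positive probability. Each $\mathscr E_n$ is symmetric in the first $n-1$ observations, so by the Hewitt–Savage law this probability is 1.

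Suppose $\mathscr E_n$ occurs, $n$ is large and $A^{-1}\le n^{1/5}h\le A$. Lemma 5.3 gives $d_n=L_n+o(n^{-2/5})$ at both $h$ and $h_1$. By (6.3) and (6.4), for every $\psi\in\Psi(\Lambda)$,

$$\omega_n\{d_n(h_1,\psi)-d_n(h,\psi)\}\ge n^{-2/5}.$$

Truncation at $u=T_n$ removes only $\varepsilon_n$. So at both bandwidths Lemma 6.3 gives $\sum'_{i<n}\varepsilon_i(d_i-L_i)=o(n^{-2/5}T_n)$. Also $\sum'd_i^2=O(n^{1/5})=o(n^{-2/5}T_n)$. From (6.1) and (6.5),

$$n\{\mathrm{CV}(h,\psi)-\mathrm{CV}(h_1,\psi)\}\ge n^{-2/5}\big[2|\varepsilon_n|-\{4M_1+o(1)\}T_n\big]\ge n^{-2/5}T_n>1.$$

By (6.2) the same holds for $\mathrm{CV}^*$. Thus $n^{1/5}\hat h\notin[A^{-1},A]$ infinitely often. For those $n$, Theorem 2.1 gives $S(\hat h,\hat\psi)\ge An^{-4/5}/C$ and $\inf S\le Cn^{-4/5}$, with $C$ independent of $A$. Let $A\to\infty$. □

**LEMMA 6.1.** *For $|\theta-m(y)|\le3\Delta$, the almost everywhere derivative of $H$ in $y$ satisfies*

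$$h\,\partial_yH(y,\theta)=J(y)+\tilde O\{v^{1/2}(|J(y)|+\rho)\}=\tilde O(v).\tag{6.6}$$

*For every interval $T\subset[s,t]$ and $|a|\le a_0$,*

$$\int_T\big[g(x)\{G(x,a)-G(x,0)\}-a\big]\,dx\lesssim\alpha^{1/2}\rho^2.\tag{6.7}$$

**PROOF.** Put $\lambda(y)=h|m'(y)|+\rho$. Since $|\mu-hgm'|\le Ch^2$, (5.4) gives $\lambda\lesssim|J|+\rho\lesssim v$. With $u=m(y-hz)-\theta=\tilde O(\lambda)$,

$$h\,\partial_yM=h\int K(z)\{g'(y-hz)\zeta(u)+(gm')(y-hz)\zeta'(u)\}\,dz=\mu(y)+\tilde O(v^{1/2}\lambda).$$

By (5.6), $h\,\partial_yA_K=Z_{K'}+\tilde O(\rho v^{1/2})$. Adding these proves (6.6).

Call $x$ *good* if $|J(x)|>\alpha\rho$. For good $x$, set

$$\delta=\{\alpha N|J(x)|\}^{-1}\le\alpha^{-2}\rho\le\alpha^8,\qquad I_x=[x,x+h\delta].$$

The oscillation of $m$ on $I_x$ is at most $C\delta\lambda(x)\lesssim1/(\alpha^2N)$, and so is at most $\Delta$. For $y\in I_x$, (5.7) and $|\mu'|\le Ch$ give $J(y)-J(x)\lesssim\rho\alpha^4$. Thus (6.6) becomes $h\,\partial_yH=J(x)\{1+\tilde O(\alpha^3)\}$ on $I_x$. Integrating, for $|\theta-m(y)|\le2\Delta$,

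$$H(y,\theta)=H(x,\theta)+z+\tilde O(\alpha^2/N),\qquad z=J(x)(y-x)/h .$$

Lemma 5.2(ii) now gives

$$G(x,a+z-\alpha/N)\le G(y,a)\le G(x,a+z+\alpha/N).\tag{6.8}$$

As $y$ traverses $I_x$, the variable $z$ moves at constant speed through an interval $[z_0,z_1]$ of length $1/(\alpha N)$. Let $\bar G(a)$ be the average of $G(x,a+z)$ over this interval. For $|a|,|a'|\le2a_0$, (5.11) gives

$$\bar G(a)-\bar G(a')=\alpha N\int_{a'}^a\{G(x,z_1+u)-G(x,z_0+u)\}\,du=\frac{a-a'}{g(x)}\{1+\tilde O(\alpha^{1/2})\}.$$

By (6.8), the average of $G(y,a)-G(y,0)$ over $I_x$ is therefore $a/g(x)+\tilde O(\alpha^{1/2}/N)$. Moreover $G(y,a)-G(y,0)\lesssim1/N$ everywhere, and $g$ varies by $O(h)$ on $I_x$. So the integrand in (6.7) has average $\tilde O(\alpha^{1/2}/N)$ on $I_x$, and is $\tilde O(1/N)$ everywhere.

Select disjoint intervals $I_x$ from left to right, each time taking $x$ close to the infimum of the good points of $T$ beyond the previous interval. For the given sample the lengths are bounded below, so this covers the good points apart from a set of arbitrarily small measure. The last interval protrudes from $T$ by at most $h$. By (5.16), the uncovered points that are not good contribute $\tilde O(\alpha\rho N^{-1/2})=\tilde O(\alpha\rho^2)$. Summing the contributions proves (6.7). □

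**LEMMA 6.2.** *We have $e_i\lesssim1/N$. For all intervals $T\subset[s,t]$ and $T'\subset\mathbb R$,*

$$n^{-1}\sum_i1(x_i\in T,\ \varepsilon_i\in T')\,e_i\lesssim\alpha^{1/2}\rho^2.\tag{6.9}$$

*Also $n^{-1}\sum'|\hat m(x_i)-G(\bar x_i,0)|\lesssim\alpha^{1/2}\rho^2$.*

**PROOF.** For a cell $D$, let $\psi_D^+$ and $\psi_D^-$ be the supremum and infimum of $\psi$ within distance $2\Delta$ of $D$. Cells have length at least $1/(Ck)$, and $k\Delta\to0$. Hence $\sum_D(\psi_D^+-\psi_D^-)\le C\Lambda$. Put

$$a_D^\pm=\{-K(0)\psi_D^\mp\pm\alpha\}/N.$$

Let $I$ be a short interval, and suppose $x_i\in I$ and $\varepsilon_i\in D$. On $I$, the function $m$ varies by less than $\Delta$. By (6.6), $H(\cdot,\theta)$ varies there by $\tilde O(v^{1/2}/N)$ when $\theta$ is within $2\Delta$ of a value of $m$ on $I$. So Lemma 5.2(ii) gives, for *every* $y\in I$,

$$G(y,a_D^-)\le\hat m_i(x_i)\le G(y,a_D^+),\qquad G(\bar x_i,0),\ \hat m(x_i)\in[G(y,-\alpha/N),\,G(y,\alpha/N)].\tag{6.10}$$

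Also $K(0)\psi(\varepsilon_i)/\{Ng(x_i)\}$ lies between $-a_D^+/g(y)$ and $-a_D^-/g(y)$. Thus $e_D^-(y)\le e_i\le e_D^+(y)$, where

$$e_D^\pm(y)=G(y,a_D^\pm)-G(y,\mp\alpha/N)-a_D^\mp/g(y)\lesssim1/N.$$

Average these inequalities over $y\in I$ with weight $g$. The expected number of pairs $(x_i,\varepsilon_i)$ in $I\times D$ is $nk^{-1}\int_Ig\asymp v^{-1/4}$. By (5.3), the actual number differs from this by a factor $1+\tilde O(v^{1/8})$. If $T$ is a union of short intervals and $T'=D$, the left side of (6.9) therefore lies between the two quantities

$$k^{-1}\Big\{\int_Te_D^\pm g+\tilde O(v^{1/8}/N)\Big\}.$$

By (6.7), both are $k^{-1}\tilde O\{(\psi_D^+-\psi_D^-)/N+\alpha^{1/2}\rho^2\}$. Sum over the cells contained in $T'$. For general $T$ and $T'$, at most two short intervals and two cells are cut, and they contribute $\tilde O\{(h+k^{-1})/N\}$. This proves (6.9).

The last assertion follows by averaging the second part of (6.10) in the same way and applying (6.7) with $a=\pm\alpha/N$. □

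**LEMMA 6.3.** *For $0<u\le\infty$, put $\xi_i=\varepsilon_i1(|\varepsilon_i|\le u)$ and $\sigma=(n^{-1}\sum_{i\le n}|\xi_i|^{5/3})^{3/5}$. Without any moment condition, and simultaneously for all $u$,*

$$n^{-1}\sum{}'\xi_i(d_i-L_i)\lesssim\sigma\rho^2v^{1/50}.$$

**PROOF.** We treat separately the three terms in

$$d_i-L_i=\{(m+L)(\bar x_i)-(m+L)(x_i)\}+e_i+r(\bar x_i).$$

Since $(m+L)'\lesssim v/h$, the first term is $\tilde O(v^{1/2}/N)$. As $n^{-1}\sum|\xi_i|\le\sigma$, its contribution is $\tilde O(\sigma\rho^2v^{1/2})$.

For the second term, write the positive part of $\xi_i$ as $\int_0^\infty1(y<\varepsilon_i\le u)\,dy$, and the negative part similarly. At most $n(\sigma/y)^{5/3}$ of the $|\xi_i|$ exceed $y$. So Lemma 6.2 gives

$$n^{-1}\sum{}'\xi_ie_i\lesssim\rho^2\int_0^\infty\min\{\alpha^{1/2},(\sigma/y)^{5/3}\}\,dy=\tfrac52\,\sigma\rho^2v^{1/50}.$$

For the third term, condition on the design and on $\mathscr G$. As the interval $I$ and the level $u$ vary, there are at most $n^3$ nonempty sets $\{i:x_i\in I,\ |\varepsilon_i|\le u\}$. By Hoeffding's inequality for the signs $\omega_i$, almost surely for large $n$ all of them satisfy

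$$\Big|\sum_{x_i\in I}\xi_i\Big|\le\log n\,\Big(\sum_{x_i\in I}\xi_i^2\Big)^{1/2}\le\log n\,\Big(\sum_{x_i\in I}|\xi_i|^{5/3}\Big)^{3/5}.$$

By Hölder's inequality, every function $\varphi$ that is constant on each of $l$ intervals partitioning $[s,t]$ then satisfies

$$\Big|n^{-1}\sum{}'\xi_i\varphi(x_i)\Big|\le\sigma\,(l/n)^{2/5}\sup|\varphi|\,\log n.\tag{6.11}$$

Write $r(\bar x)$ as a telescoping sum of the values of $r$ at the left endpoints of the successive bisection intervals containing $x$. Start at the first level with length at most $h$. There are $O(\log n)$ terms. By (5.12), the term whose intervals have length $h\delta$ is $\tilde O\{\rho(v\delta)^{1/2}+1/N\}$. Here $\delta\le1$ and $N\delta\ge v^{-1/2}/2$. By (6.11) and (5.1), its contribution is

$$\lesssim\sigma\{\rho(v\delta)^{1/2}+N^{-1}\}(N\delta)^{-2/5}\lesssim\sigma(\rho^{9/5}v^{1/2}+\rho^2v^{1/5})\lesssim\sigma\rho^2v^{1/10}.\qquad\square$$

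**LEMMA 6.4.** *Let $c_1,\dots,c_\nu$ be $\mathscr G$-measurable and let $h_0$ be sufficiently small. Write $\sup^*$ for the supremum over $\nu/2<n\le\nu$, $h_0\le h\le2h_0$ and $\|\psi\|\le\Lambda$. Then*

$$E\Big[\sup{}^*\Big|\sum{}'c_i\omega_i\{L_i-b_h(x_i)\}\Big|^2\ \Big|\ \mathscr G\Big]\le\frac{C\Lambda^2}{\nu h_0}\sum_{i\le\nu}c_i^2,$$

$$E\Big[\sup{}^*\Big|\sum{}'c_i\omega_ib_h(x_i)\Big|^2\ \Big|\ \mathscr G\Big]\le Ch_0^4\sum_{i\le\nu}c_i^2 .$$

**PROOF.** Put $k_{ij}(h)=1(x_i\in[s,t])K\{(x_i-x_j)/h\}/g(x_i)$. On $(0,\infty)$, $\psi$ is a signed mixture of indicators of upper half-lines, of weight at most $\Lambda$. So the first sum is bounded in absolute value by $2\Lambda(\nu h_0)^{-1}\sup_a|U_n(h,a)|$, where

$$U_n(h,a)=\sum_{i,j\le n,\ i\ne j}c_i\omega_i\omega_j\,k_{ij}(h)\,1(|\varepsilon_j|>a).$$

Given the design and $\mathscr G$, $\sup_{h,a}|U_n|$ is a submartingale in $n$. Doob's inequality reduces the problem to $n=\nu$.

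For coefficients $u_{ij}$ in a normed space and an independent copy $(\omega'_j)$ of the signs, the decoupling inequality states that

$$E\Big\|\sum_{i\ne j}u_{ij}\omega_i\omega_j\Big\|^2\le CE\Big\|\sum_{i\ne j}u_{ij}\omega_i\omega_j'\Big\|^2$$

[de la Peña and Giné (1999), Theorem 3.1.1]. We may thus replace $\omega_j$ by $\omega_j'$. Condition also on $(\omega_i)$ and arrange the indices $j$ in decreasing order of $|\varepsilon_j|$. A second use of Doob's inequality reduces the problem to $a=0$.

To the remaining sum $U(h)$ apply

$$\sup_{h_0\le h\le2h_0}U(h)^2\le2U(h_0)^2+2h_0\int_{h_0}^{2h_0}U'(h)^2\,dh.\tag{6.12}$$

The products $\omega_i\omega_j'$ are orthonormal, and $E\{k_{ij}^2+h^2(\partial_hk_{ij})^2\}\le Ch$. So the right side has expectation at most $C\nu h_0\sum c_i^2$ given $\mathscr G$. This proves the first bound. The second follows from Doob's inequality in $n$, (6.12) and $|b_h|+h|\partial_hb_h|\le Ch^2$. □

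The last lemma is a weak form of a theorem of Kesten (1971). We include a proof.

**LEMMA 6.5.** *Let $X,X_1,X_2,\dots$ be positive, independent and identically distributed, with $EX=\infty$. For every $A\ge1$, with positive probability $X_n>A\sum_{i<n}X_i$ infinitely often.*

**PROOF.** Put $\chi(y)=E\min(X,y)$. Both $\chi(y)$ and $y/\chi(y)$ are continuous, nondecreasing and unbounded. Hence $\min(X,y)/\chi(y)\le X/\chi(X)$. The left side has mean 1 and tends to zero as $y\to\infty$, so dominated convergence forces $E\{X/\chi(X)\}=\infty$.

Choose $y_n$ with $y_n/\chi(y_n)=2n$. Then $p_n=P(X>Ay_n)\ge P\{X/\chi(X)>2An\}$, so $\sum p_n=\infty$. Also $P(\sum_{i<n}X_i\ge y_n)\le n\chi(y_n)/y_n=\frac12$. The events $\mathscr B_n=\{X_n>Ay_n,\ \sum_{i<n}X_i<y_n\}$ therefore satisfy $p_n/2\le P(\mathscr B_n)\le p_n$, and $P(\mathscr B_i\cap\mathscr B_j)\le p_ip_j$ for $i\ne j$. The inequality of Kochen and Stone (1964) gives

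$$P(\mathscr B_n\text{ i.o.})\ge\limsup_n\frac{\{\sum_{i\le n}P(\mathscr B_i)\}^2}{\sum_{i,j\le n}P(\mathscr B_i\cap\mathscr B_j)}\ge\frac14.\qquad\square$$
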